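# A hierarchy of dynamical transitions in quantum learning with non-orthogonal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training of a quantum neural network can slow from exponential to polynomial convergence as its target values are tuned. The known classification into seven dynamics concerns orthogonal data and assumes that a higher-order kernel freezes. We replace this assumption by controllability, which we prove for deep random circuits, and treat arbitrary linearly independent data. Each target has an integer order $k$, between $0$ and the number $N$ of data, determined by the faces of the convex set of attainable outputs. Near a regular minimum, the excess loss decays exponentially if $k=0$ and as $O(t^{-2^k/(2^k-1)})$ otherwise. This exponent is always attained on an open set of initializations. It is attained for almost every initialization under a smoothness condition on the faces. Orthogonal data allow only $k\le1$, and there we recover the seven dynamics and correct one exponent. Almost every non-orthogonal data set realizes all orders up to $N$, with errors decaying as $t^{-1},t^{-2/3},t^{-4/7},\dots$

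## I. Introduction

A quantum neural network (QNN) learns from labeled states by adjusting a circuit until measured expectation values match their targets. Because the observable is bounded, some targets are easy to reach, some are barely reachable, and some are out of reach. The speed of training depends on which case occurs.

For one input state, Zhang, Liu, Wu, Jiang and Zhuang [1] described this dependence as a bifurcation. For many inputs, Zhang, Liu, Jiang and Zhuang [2] found seven dynamics. In their classification, convergence is exponential unless a target equals an extreme eigenvalue of the observable, in which case the leading error decays as $1/t$. Their derivation is perturbative and assumes that the relative meta-kernel (dQNTK) becomes constant. They leave non-orthogonal data as an open problem.

Several related statements are rigorous. You, Chakrabarti, Chen and Wu [3] proved that the loss is at least of order $t^{-2}$ for Pauli measurements with labels $\pm1$. They also proved exponential convergence conditional on a lower bound for the evolving kernel. Wiedmann et al. [4] analyzed the variational eigensolver for locally surjective circuits. Wang and Liu [5] derived decoupled dynamics for sparse data in quantum signal processing. These works do not determine the critical exponents for overlapping data.

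In this work, we determine those exponents and find that the $1/t$ law is the first member of an unbounded hierarchy. Its index counts steps of facial reduction [6] and is a form of Sturm's singularity degree [7]. The loss of one square root per step comes from Sturm's error bound. Ding [8] recently proved a corresponding one-sided growth bound for factorized semidefinite programs, and showed that it need not be sharp. Here a detailed-balance property of linearly independent states gives a two-sided normal form. We then use it to identify the rate that trajectories actually follow.

## II. Overview of results

Let $U(\theta)=\prod_{\ell=1}^L W_\ell e^{-i\theta_\ell X_\ell/2}$ act on $\mathbb C^d$, with fixed unitaries $W_\ell$ and traceless Hermitian $X_\ell$ of norm at most one. The data $\psi_1,\dots,\psi_N$ are linearly independent unit vectors with span $E$. We rescale the observable $O$ so that its extreme eigenvalues are $\pm1$, and assume that their eigenspaces $\mathcal H_\pm$ have dimension at least $N$. For a Pauli observable this means $N\le d/2$. For a target $y\in\mathbb R^N$, the outputs, loss and training flow are
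$$f_\alpha=\langle\psi_\alpha|U^\dagger OU|\psi_\alpha\rangle,\qquad \mathcal L=\tfrac12|f-y|^2,\qquad \dot\theta=-\nabla\mathcal L .$$
This is the continuous-time model of Ref. [2], with time rescaled. The kernel is $K_{\alpha\beta}=\nabla f_\alpha\cdot\nabla f_\beta$.

The outputs depend only on $V=U|_E$, a point of the manifold $\mathcal V$ of isometries $E\to\mathbb C^d$. We call $\theta$ *controllable* if $\theta\mapsto V$ is a submersion there. For a Hermitian operator $M$ on $E$, put $\mathcal A(M)_\alpha=\langle\psi_\alpha|M|\psi_\alpha\rangle$. The attainable outputs form the convex body
$$\mathcal Y=\{\mathcal A(M):-1\le M\le1\},$$
an affine copy of the testing region of the data [9]. Let $y^*$ be the point of $\mathcal Y$ nearest to $y$. The residual error is $\varepsilon=f-y^*$, and the excess loss is
$$\mathcal E=\mathcal L-\tfrac12|y^*-y|^2=\tfrac12|\varepsilon|^2-(y-y^*)\cdot\varepsilon.\tag{1}$$

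A *normal* of a convex set $F\ni y^*$ is a vector $w$, parallel to the affine hull of $F$, such that $y^*$ maximizes $w\cdot x$ on $F$. Let $F_0$ be the set of maximizers of $(y-y^*)\cdot x$ on $\mathcal Y$. As long as $y^*$ is not in the relative interior of $F_{j-1}$, let $F_j$ be the smallest exposed face of $F_{j-1}$ containing $y^*$.

- The *order* of $y$ is the index $k$ at which this chain stops.
- The target is *simple* if the normals of each of $F_0,\dots,F_{k-2}$ form a single ray. Every target with $k\le1$ is simple.
- The sets $\mathcal M_j=f^{-1}(F_j)\subset\mathcal V$ are manifolds (Sec. III). A minimizer $V$ is *regular* if $f:\mathcal M_k\to\operatorname{aff}F_k$ is a submersion at $V$.
- The target is *nonresonant* if all its minimizers are regular.

By Sard's theorem, resonance affects only a null set of points $y^*$ in each face. It never occurs at an extreme point.

We write $\lesssim$ and $\asymp$ for bounds up to positive constants. Statements about decay refer to large $t$, with constants that may depend on the trajectory. Our main result is the following.

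**Theorem 1 (Hierarchy of convergence rates).** *Let $y$ have order $k$, and put $\nu_k=2^k/(2^k-1)$ for $k\ge1$. Let $\theta^*$ be a controllable point such that $V(\theta^*)$ is a regular minimizer. Then $\theta^*$ has a neighborhood $\mathcal U$ with the following properties.*

*(a) Every trajectory from $\mathcal U$ converges. If $k=0$, then $\mathcal E\lesssim e^{-ct}$ for some $c>0$. If $k\ge1$, then $\mathcal E\lesssim t^{-\nu_k}$.*

*(b) If $k\ge1$, then $\mathcal E\asymp t^{-\nu_k}$ on an open set of initial points whose closure contains $\theta^*$. The initial points in $\mathcal U$ with exponential decay form a null set.*

*(c) If $k\ge1$ and $y$ is simple, then $\mathcal E\asymp t^{-\nu_k}$ for almost every initial point in $\mathcal U$.*

Countably many such neighborhoods cover all regular controllable minimizers, and the flow maps are diffeomorphisms. Hence (a) holds for all trajectories converging to such points, and (c) for almost all of them. The rates are summarized below.

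| Order | Excess loss | Error, for $y\in\mathcal Y$ | Occurs for orthogonal data |
|---|---|---|---|
| $0$ | exponential | exponential | yes |
| $1$ | $t^{-2}$ | $t^{-1}$ | yes |
| $2$ | $t^{-4/3}$ | $t^{-2/3}$ | no |
| $k\ge3$ | $t^{-2^k/(2^k-1)}$ | $t^{-2^{k-1}/(2^k-1)}$ | no |

The new rates appear at arbitrarily small overlaps. Let $e_1,\dots,e_N$ be the Gram–Schmidt basis of the data.

**Theorem 2 (All orders occur).** *Every target has order at most $N$. Suppose that $\langle e_{\alpha-1}|\psi_\alpha\rangle\ne0$ for $2\le\alpha\le N$, as holds for almost all data. Then for each $1\le k\le N$, the set $\mathcal Y$ contains a simple nonresonant target of order $k$. For $k=N$, one such target is*
$$y_\alpha=\sum_j(-1)^{j-1}|\langle e_j|\psi_\alpha\rangle|^2.$$

For example, two states with overlap $\gamma=|\langle\psi_1|\psi_2\rangle|\in(0,1)$ and target $(1,2\gamma^2-1)$ have error $\asymp t^{-2/3}$.

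Finally, the local analysis applies from a random initialization. Let the circuit consist of $D$ independent, identically distributed blocks of $n$ gates, whose initial angles have a density conditional on the gates. Assume that, with positive probability, the matrices $B^{-1}\partial_\ell B$ of a block $B$ span $\mathfrak{su}(d)$ at initialization. The random Pauli ansatz of Ref. [2] has this property with $n=d^2-1$.

**Theorem 3 (Deep circuits).** *Fix the data, $O$, $y$ and the block distribution. There are $c,D_0>0$ such that for $D\ge D_0$, with probability at least $1-e^{-cD}$, training converges to a controllable point with $f=y^*$. If $y$ is nonresonant, the rate in Theorem 1(a) holds on this event. If $y$ is also simple and $k\ge1$, then $\mathcal E\asymp t^{-\nu_k}$ almost surely on this event.*

## III. Faces of the attainable set

In this section, we describe the faces $F_j$ explicitly. We have $f=\mathcal A(M)$ with $M=V^\dagger OV$. Every $M$ with $-1\le M\le1$ arises in this way, from
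$$V=\iota_+\sqrt{(1+M)/2}+\iota_-\sqrt{(1-M)/2},$$
where $\iota_\pm:E\to\mathcal H_\pm$ are isometries. Thus $f(\mathcal V)=\mathcal Y$. Set $F_{-1}=\mathcal Y$, $\mathcal M_{-1}=\mathcal V$ and $S_{-1}=\emptyset$.

**Lemma 4.** *There are index sets $S_0\subsetneq\dots\subsetneq S_k$, with spans $E_j=\operatorname{span}\{\psi_\alpha:\alpha\in S_j\}$, and a Hermitian involution $R$ on $E_k$ preserving every $E_j$, such that:*

*(i) For $-1\le M\le1$, we have $\mathcal A(M)\in F_j$ if and only if $M=R$ on $E_j$.*

*(ii) $\operatorname{aff}F_j=\{x:x_\alpha=y^*_\alpha\text{ for }\alpha\in S_j\}$.*

*(iii) $F_j$ is exposed in $F_{j-1}$ by a normal $\omega^j$ with support $S_j\setminus S_{j-1}$, where $\omega^0=y-y^*$. For $j\ge1$, every normal of $F_{j-1}$ is supported in this set.*

**Proof.** We use induction on $j$. Let $\psi^j_\alpha$ be the component of $\psi_\alpha$ orthogonal to $E_{j-1}$. For $\alpha\notin S_{j-1}$, these vectors are linearly independent. For $w$ vanishing on $S_{j-1}$, put
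$$H_j(w)=\sum_\alpha w_\alpha|\psi^j_\alpha\rangle\langle\psi^j_\alpha|.$$
Its range is spanned by the $\psi_\alpha^j$ with $w_\alpha\neq0$.

By (i) at stage $j-1$, the points of $F_{j-1}$ are the images of $R\oplus M'$, where $-1\le M'\le1$ is arbitrary on $E\ominus E_{j-1}$. The projectors onto the $\psi^j_\alpha$ are linearly independent, so (i) implies (ii) at each stage. Moreover,
$$w\cdot\mathcal A(R\oplus M')=\text{const}+\operatorname{tr}H_j(w)M'.$$
As in Helstrom's problem [10], this is maximal exactly when $M'=\operatorname{sgn}H_j(w)$ on the range of $H_j(w)$.

Take a normal $\omega^j$ exposing $F_j$, add its support to $S_{j-1}$, and extend $R$ by $\operatorname{sgn}H_j(\omega^j)$. This gives (i). For $j\ge1$, minimality of $F_j$ makes every normal of $F_{j-1}$ constant on $F_j$, so (ii) gives (iii). ∎

In particular, $k\le N$. By (i), $\mathcal M_j$ consists of the isometries that send the $\pm1$ eigenspaces of $R|_{E_j}$ into $\mathcal H_\pm$. It is the preimage of a product of two Stiefel manifolds under the submersion $V\mapsto V|_{E_j}$, and so is an analytic manifold.

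Let $w$ be a normal of $F_{j-1}$, with $w=\omega^0$ if $j=0$. Write $H_j(w)=\sum_i\lambda_i|v_i\rangle\langle v_i|$ with orthonormal $v_i$ and $\lambda_i\ne0$, and put $s_i=\operatorname{sgn}\lambda_i$. Then $Rv_i=s_iv_i$. Define on $\mathcal V$
$$\zeta_w=\big(|\lambda_i|^{1/2}(1-s_iO)^{1/2}Vv_i\big)_i,\qquad q_w=|\zeta_w|^2 .$$
The proof of Lemma 4 gives
$$-w\cdot\varepsilon=q_w\quad\text{on }\mathcal M_{j-1}.\tag{2}$$
We abbreviate $\zeta_j=\zeta_{\omega^j}$. For $w=\omega^j$, the $v_i$ form a basis of $E_j\ominus E_{j-1}$. Hence every $\zeta_w$ at stage $j$ is a fixed linear function of $\zeta_j$.

The multiplicity assumption also supplies a useful curve.

**Lemma 5.** *Let $V\in\mathcal V$, let $v\in E$ be a unit vector with $OVv=oVv$, and let $s\in\{\pm1\}$ differ from $o$. There is a unit vector $e\in\mathcal H_s$ orthogonal to $VE$. Define $V_u=V$ on $v^\perp$ and $V_uv=\cos u\,Vv+\sin u\,e$. Then $V_u\in\mathcal V$ and*
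$$V_u^\dagger OV_u=V^\dagger OV+(s-o)\sin^2u\,|v\rangle\langle v|.$$

**Proof.** Since $Vv\perp\mathcal H_s$, the map $V^\dagger$ sends $\mathcal H_s$ into a space of dimension $N-1$. Take $e$ in its kernel. The formula follows by substitution. ∎

The next lemma is what makes our exponents exact. It says that the normals account for every degenerate combination of outputs.

**Lemma 6.** *Let $V^*$ be a regular minimizer, let $1\le j\le k$, and let $w$ vanish on $S_{j-1}$. If $V^*$ is a critical point of $w\cdot f$ on $\mathcal M_{j-1}$, then $w$ is a linear combination of normals of $F_{j-1}$.*

The proof is given in Appendix A.

## IV. Normal form around the fixed points

Each face in the chain turns some linear constraints into quadratic ones, by Eq. (2). Lemma 6 rules out any other degeneracy. In Appendix B, we deduce the following.

**Lemma 7.** *Let $\theta^*$ be as in Theorem 1. There are analytic coordinates $x=(b_0,\dots,b_k,\sigma)$ centered at $\theta^*$, each entry being a block of variables, such that*
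$$\mathcal E\asymp|b_0|^2+|b_1|^4+\dots+|b_k|^{2^{k+1}}.\tag{3}$$
*If $k\ge1$, the block $b_k$ is nonempty, and we can arrange that*
$$\mathcal E=|b_0|^2+g_0(b_1,\dots,b_k,\sigma).\tag{4}$$
*If $y$ is also simple, we can further arrange that $\mathcal E=h_0$, where*
$$h_j=|b_j|^2+h_{j+1}^2\quad(j\le k-2),\qquad h_{k-1}=|b_{k-1}|^2+g(b_k,\sigma),\tag{5}$$
*with $g$ analytic and $g\asymp|b_k|^4$.*

In these coordinates, the flow is $\dot x=-\Gamma(x)\nabla\mathcal E$, with $\Gamma$ analytic and positive definite. The matrix $\Gamma$ may couple all the blocks, and we assume nothing further about it.

## V. Rates of convergence

We now prove Theorem 1. Put $m=2^{k+1}$ and $r=\mathcal E^{1/m}$, and give $b_j$ the weight $p_j=2^{k-j}$. By Eq. (3), $r\asymp\sum_j|b_j|^{1/p_j}$, and the Taylor series of $\mathcal E$ in $b$ has no monomial of weight below $m$. Therefore
$$\sum_jp_j\,b_j\cdot\partial_{b_j}\mathcal E=mr^m+O(r^{m+1}),\qquad \partial_{b_k}\mathcal E=O(r^{m-1}),\qquad\partial^2_{b_k}\mathcal E=O(r^{m-2}).\tag{6}$$

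### A. Upper bound

This step is Łojasiewicz's argument [11] with an explicit exponent. Since $|b_j|\lesssim r$, Eq. (6) gives $|\dot\theta|\asymp|\nabla\mathcal E|\gtrsim r^{m-1}$. From $-\dot r=|\dot\theta|^2/(mr^{m-1})$ we obtain
$$-\dot r\gtrsim|\dot\theta|,\qquad-\dot r\gtrsim r^{m-1}.$$
The first inequality bounds the remaining length of a trajectory by $O(r)$. Trajectories starting near $\theta^*$ thus stay in the chart and converge. The second gives exponential decay for $m=2$, and $r\lesssim t^{-1/(m-2)}$ otherwise. As $m/(m-2)=\nu_k$, part (a) follows.

### B. Slow trajectories

Let $k\ge1$. For $j<k$ we have $|b_j|\lesssim r^2$. If $|b_k|\le\delta r$ with $\delta$ small, the term $j=k$ contributes at most half of the sum in Eq. (6). Hence
$$|b_k|\le\delta r\quad\Longrightarrow\quad r^{m-2}\lesssim|\dot\theta|\lesssim-\tfrac{d}{dt}r^2.\tag{7}$$

Call a trajectory *slow* if $|b_k|>\delta r$ at some time $t_0$. We claim that $|b_k|\ge\delta r/2$ at all later times. Suppose that $|b_k(t)|<\delta r(t)$, and let $t_1<t$ be the last time of equality. By Eq. (7), if $\mathcal U$ is small,
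$$|b_k(t)|\ge\delta r(t_1)-O\big(r(t_1)^2\big)\ge\tfrac12\delta r(t_1)\ge\tfrac12\delta r(t).$$

Thus $|b_k|\asymp r$ after $t_0$. Fix a large constant $\Lambda$. For large $t$, choose $t'\in(t_0,t)$ with $r(t')=\Lambda r(t)$. The Cauchy–Schwarz inequality gives
$$r(t)\le|b_k(t')-b_k(t)|\lesssim\int_{t'}^t|\dot\theta|\le\sqrt{t\,\mathcal E(t')}\lesssim\sqrt{t\,r(t)^m}.$$
So every slow trajectory satisfies $\mathcal E\asymp t^{-\nu_k}$. For small $\delta$, the open set $\{|b_k|>\delta r\}$ contains all nearby points with $b_0=\dots=b_{k-1}=0$ and $b_k\ne0$. This proves the first claim of (b). Open sets of slow solutions were obtained earlier for semilinear parabolic equations by Ghisi, Gobbino and Haraux [12].

### C. Typical trajectories

It remains to bound the set of faster trajectories. The idea is that two of them accumulate too little curvature to erase an initial difference in $b_k$. Fix a unit vector $\tau$ in that block.

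**Lemma 8.** *Let $\mu\ge0$ be continuous on a convex coordinate neighborhood, with $\mu\lesssim\mu(x)+\mu(x')$ on every segment $[x,x']$. Suppose that $\nabla^2\mathcal E\ge-C\mu$ and $\partial_\tau^2\mathcal E\le C\mu$. Then $\int_0^\infty\mu\,dt=\infty$ for almost every initial point near $\theta^*$.*

The proof is given in Appendix C.

First take $\mu=\sum_{j\ge1}|b_j|^2$. By Eqs. (3) and (4), $g_0=O(\mu^2)$. Since $g_0$ is analytic, $\nabla^2g_0=O(\mu)$, and Lemma 8 applies. Exponential decay of $\mathcal E$ would make $\mu$ integrable. This completes (b).

Now let $y$ be simple, and take $\mu=r^{m-2}$. Equation (5) expresses $\mathcal E$ as a polynomial $\Psi(b_0,\dots,b_{k-1},g)$. This polynomial is convex on $g\ge0$, because the square of a nonnegative convex function is convex. Since $0\le h_j\le r^{m/2^j}$,
$$0\le\partial_g\Psi=\prod_{j=1}^{k-1}2h_j\lesssim r^{m-4}.$$
Also $\nabla^2g=O(|b_k|^2)=O(r^2)$. Consequently $\nabla^2\mathcal E\ge\partial_g\Psi\,\nabla^2g\ge-Cr^{m-2}$.

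Together with Eq. (6), this allows us to apply Lemma 8, so $\int r^{m-2}dt=\infty$ for almost every trajectory. If a trajectory is not slow, Eq. (7) bounds this integral by a multiple of its finite length. Almost every trajectory is therefore slow, which proves (c). ∎

## VI. Dynamics for orthogonal and non-orthogonal data

### A. Orthogonal data

For orthonormal data, $\mathcal Y=[-1,1]^N$. Call an index *interior*, *critical* or *exterior* according as $|y_\alpha|$ is less than, equal to or greater than one. The seven dynamics of Ref. [2] correspond to the seven nonempty sets of types that can be present. The order is $1$ if a critical index is present, and $0$ otherwise.

**Corollary 9.** *Let the data be orthonormal and $O^2=1$. Suppose that $\sum_{\alpha\in A}(1+y_\alpha)/2\notin\mathbb Z$ for every nonempty set $A$ of interior indices. Then $y$ is nonresonant.*

*On trajectories converging to a controllable minimizer, $f_\alpha-y_\alpha\to0$ exactly when $|y_\alpha|\le1$, and $K_{\alpha\alpha}\to0$ exactly when $|y_\alpha|\ge1$. Without critical indices, convergence is exponential. With critical indices, almost all these trajectories satisfy*
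$$\max_{\alpha\ \mathrm{critical}}|\varepsilon_\alpha|\asymp\max_{\alpha\ \mathrm{critical}}K_{\alpha\alpha}\asymp t^{-1},$$
$$\varepsilon_\beta=O(t^{-3/2})\quad(\beta\ \text{interior}),\qquad|\varepsilon_\beta|\asymp K_{\beta\beta}=O(t^{-3})\quad(\beta\ \text{exterior}).$$

**Proof.** At a nonregular minimizer $V$, some $w\cdot f$ is critical on $\mathcal M_k$, with $w\ne0$ supported on interior indices. Varying $V$ by unitaries on the $O$-invariant space $(VE_k)^\perp$ shows that $VH_0(w)V^\dagger$ commutes with $O$. If $A$ is a nonzero level set of $w$, the span of $\{V\psi_\alpha:\alpha\in A\}$ is then $O$-invariant. The trace of $(1+O)/2$ on this span is an integer, contrary to assumption.

Near a controllable point, $\theta\mapsto U\psi_\alpha$ is a submersion onto the unit sphere, so $K_{\alpha\alpha}\asymp1-f_\alpha^2$. This gives the limits, and also $K_{\alpha\alpha}\asymp|\varepsilon_\alpha|$ for critical and exterior indices. The exponential case is Theorem 1(a).

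For $k=1$, Theorem 1(c) gives $\mathcal E\asymp t^{-2}$. Thus $|\nabla g_0|\lesssim|b_1|^3\lesssim t^{-3/2}$, and $\dot b_0=-2\Gamma_{00}b_0+O(t^{-3/2})$. It follows that $b_0$ and $\nabla\mathcal E$ are $O(t^{-3/2})$.

Write $\mathcal E=\mathcal E'+\frac12\sum_{\rm critical}\varepsilon_\alpha^2$. The last sum has gradient $O(t^{-3/2})$. By regularity, $\mathcal E'$ is comparable to the squared distance from the submanifold of $\mathcal M_0$ where the interior errors vanish. Its Hessian is therefore nondegenerate in the normal directions, which gives $\mathcal E'\lesssim|\nabla\mathcal E'|^2\lesssim t^{-3}$. All the estimates now follow from
$$\mathcal E'\ge\tfrac12\sum_{\rm interior}\varepsilon_\beta^2+\sum_{\rm exterior}(|y_\beta|-1)|\varepsilon_\beta|.\qquad∎$$

For exterior indices, Ref. [2] predicts $\varepsilon_\beta\propto t^{-2}$ together with $K_{\beta\beta}\propto t^{-3}$. At a controllable minimum these quantities are comparable, and the error is $O(t^{-3})$. The simulations supporting that prediction use fewer parameters than $\dim\mathcal V$, so they lie outside our hypotheses.

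### B. Higher critical orders

**Proof of Theorem 2.** The bound $k\le N$ follows from Lemma 4. Let $M_k=\sum_{i\le k}(-1)^{i-1}|e_i\rangle\langle e_i|$ and $y=\mathcal A(M_k)$, so that $S_0=\emptyset$.

Suppose that $S_{j-1}=\{1,\dots,j-1\}$, and let $w\ne0$ be a normal of $F_{j-1}$. Then $M_k=\operatorname{sgn}H_j(w)$ on the range of $H_j(w)$, so the two operators commute. Let $\beta$ be the largest index in the support of $w$. The vector $H_j(w)e_\beta$ is a nonzero multiple of $\psi_\beta^j$. Hence $\psi^j_\beta$ is an eigenvector of $M_k$ with the same eigenvalue as $e_\beta$.

This eigenvalue is $\pm1$, because $\psi^j_\beta$ lies in the range of $H_j(w)$. So $\beta\le k$. If $\beta>j$, then $\psi^j_\beta$ has a nonzero component along $e_{\beta-1}$, which has the opposite eigenvalue. This is impossible, so $\beta=j\le k$.

Conversely, for $j\le k$, the $j$th coordinate vector times $(-1)^{j-1}$ is a normal. Thus $S_j=\{1,\dots,j\}$, and $y$ is simple of order $k$. All points in the relative interior of $F_k$ have the same normals and the same chain of faces. Almost all of them are nonresonant by Sard's theorem. For $k=N$, the face is the single point $y$. ∎

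### C. Binary labels

Overlaps can also remove a critical point. Labels $\pm1$ are critical for orthogonal data, but almost never otherwise.

**Corollary 10.** *Fix $y\in\{\pm1\}^N$ containing both signs. For almost every data set, $y$ is nonresonant of order $0$.*

**Proof.** It suffices to show that $A=S_0$ contains every index. Choose $M$ with $-1\le M\le1$ and $\mathcal A(M)=y^*$. For $\beta\notin A$, we have $y^*_\beta=y_\beta$, which forces $M\psi_\beta=y_\beta\psi_\beta$. If $A$ is empty, states with opposite labels are therefore orthogonal, a null event.

Let $A$ be nonempty. Since $y-y^*$ is a normal supported on $A$, the vector $y^*_A$ is the nearest attainable point to $y_A$ for the subfamily $A$. So that subfamily determines $R|_{E_0}$. Both eigenvalues of $R|_{E_0}$ occur, because $R|_{E_0}=s$ would imply $y_\alpha=\operatorname{sgn}\omega^0_\alpha=s=y^*_\alpha$ on $A$. Any $\psi_\beta$ with $\beta\notin A$ is then orthogonal to a nonzero subspace determined by the other states. For each fixed $A$, this is a null event. ∎

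For two states with overlap $\gamma\in(0,1)$ and $y=(1,-1)$, Helstrom's bound and symmetry give $y^*=\sqrt{1-\gamma^2}\,(1,-1)$. At a controllable minimum with $O^2=1$, the errors and the diagonal kernels are all nonzero. The error–kernel duality of Ref. [2] thus does not extend to this fixed point.

## VII. Discussion

The rate of training is set by the position of the target relative to the faces of $\mathcal Y$. For orthogonal data, $\mathcal Y$ is a cube and all its faces are exposed, which explains why only one critical law appears. Overlaps create non-exposed faces, and the error exponent can then approach $1/2$ as the number of data grows.

Some cases remain open. For non-simple targets, we prove that the exponent is attained on an open set, but not almost everywhere. For resonant targets, we give no rate at the nonregular minimizers. The subleading estimates in Corollary 9 are upper bounds. Our results concern gradient flow with linearly independent data, and the depth in Theorem 3 is at least exponential in the number of qubits.

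## VIII. Methods

This section proves Theorem 3.

### A. Controllability along the trajectory

By assumption, there are $p,\kappa>0$ such that, with probability at least $2p$, the initial map $B^{-1}dB:\mathbb R^n\to\mathfrak{su}(d)$ is onto with smallest singular value at least $2\kappa$. Call such a block good. The map is uniformly Lipschitz in the angles, so this singular value stays above $\kappa$ within a fixed distance $\rho$ of initialization. By Hoeffding's inequality, at least $pD$ blocks are good with probability at least $1-e^{-2p^2D}$.

Give the unitary group its bi-invariant metric. On the above event, as long as $|\theta(t)-\theta(0)|\le\rho$, the point $\theta(t)$ is controllable and
$$|\nabla_\theta\mathcal L|\ge\kappa\sqrt{pD}\,|\nabla_U\mathcal L|.$$

Łojasiewicz's inequality [11] states that an analytic function satisfies $|\nabla\phi|\gtrsim|\phi-\phi(x_0)|^\vartheta$ near each point $x_0$, for some $\vartheta\in(0,1)$. By compactness, the set $Z$ of critical values of $\mathcal L$ on the unitary group is finite, and $|\nabla_U\mathcal L|\gtrsim\operatorname{dist}(\mathcal L,Z)^\vartheta$ for a single $\vartheta<1$.

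The length $\int(-d\mathcal L)/|\nabla_\theta\mathcal L|$ traveled inside the ball of radius $\rho$ is therefore $O(D^{-1/2})$. For large $D$, the trajectory never leaves the ball and converges to a controllable critical point.

For the random Pauli ansatz, the $W_\ell$ are independent Haar unitaries. Each generator after the first is then an independent Haar conjugate of a Pauli operator. The adjoint representation is irreducible, so such a conjugate almost surely avoids any given proper subspace of $\mathfrak{su}(d)$. Hence $d^2-1$ generators span it.

### B. Avoidance of other fixed points

Let $V$ be a critical point of $\mathcal L$ on $\mathcal V$, and put $H=H_0(f-y)$. Then $VHV^\dagger$ commutes with $O$. We can therefore write $H=\sum_i\lambda_i|v_i\rangle\langle v_i|$ with orthonormal $v_i$, $\lambda_i\neq0$ and $OVv_i=o_iVv_i$.

If $o_i=-\operatorname{sgn}\lambda_i$ for every $i$, then $f$ minimizes $(f-y)\cdot x$ over $x\in\mathcal Y$, so $f=y^*$. Otherwise, apply Lemma 5 to a violating $v_i$ with $s=-\operatorname{sgn}\lambda_i$. The loss changes by $\lambda_i(s-o_i)u^2+O(u^4)$, with a negative coefficient. At a controllable preimage of $V$, the Hessian thus has a negative eigenvalue.

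For a $C^1$ map with everywhere invertible differential, the points converging to fixed points with an eigenvalue of modulus greater than one form a null set [13]. Applied to the time-one map of the flow, this shows that almost surely the controllable limit has $f=y^*$. Saddle avoidance is used similarly in Ref. [4]. The rates follow from Theorem 1 and the remark after it. ∎

## Appendix A: Proof of Lemma 6

On $\mathcal M_k\subset\mathcal M_{j-1}$, the outputs indexed by $S_k$ are constant and the others have independent differentials at $V^*$. So $w$ is supported in $S_k\setminus S_{j-1}$. All indices below range over this set.

For anti-Hermitian $X$ supported on $E_k\ominus E_{j-1}$, the curve $V^*e^{uX}$ stays in $\mathcal M_{j-1}$. The derivative of $w\cdot f$ along it is $\operatorname{tr}([H_j(w),R]X)$. Hence $H_j(w)$ commutes with $R$.

Let $T$ be the matrix of $R$ in the basis of data states of $E_k$. Define the level of $\alpha$ as the least $i$ with $\alpha\in S_i$. Since $R$ preserves each $E_i$, the entry $T_{\alpha\beta}$ vanishes whenever $\alpha$ has higher level than $\beta$. For any real vector $z$ on our index set,
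$$RH_j(z)=\sum_{\alpha,\beta}T_{\alpha\beta}z_\beta|\psi^j_\alpha\rangle\langle\psi^j_\beta|.$$
By the proof of Lemma 4, $z$ is a normal of $F_{j-1}$ exactly when $RH_j(z)\ge0$. By linear independence, this means that the matrix $(T_{\alpha\beta}z_\beta)$ is positive semidefinite. Similarly, since $RH_j(w)$ is Hermitian, $w$ satisfies the detailed-balance relation
$$T_{\alpha\beta}w_\beta=\overline{T_{\beta\alpha}}\,w_\alpha.\tag{A1}$$

Partition the support of $w$ into classes by the level $i$ and the ratio $w_\alpha/\omega^i_\alpha$. Let $P$ be a class of level $i$, and suppose that $\beta\in P$ and $T_{\alpha\beta}\ne0$. Equation (A1) gives $w_\alpha\neq0$ and $T_{\beta\alpha}\ne0$, so $\alpha$ also has level $i$. On that level, $\omega^i$ satisfies Eq. (A1) as well. Dividing the two relations shows that $\alpha\in P$.

Let $z^P$ equal $\omega^i$ on $P$ and zero elsewhere. By the preceding paragraph, $(T_{\alpha\beta}z^P_\beta)$ vanishes outside $P\times P$. On $P\times P$, it is a principal submatrix of the positive semidefinite matrix associated with $\omega^i$ at stage $i$. So $z^P$ is a normal of $F_{j-1}$. Finally, $w$ is a linear combination of the $z^P$. ∎

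## Appendix B: Proof of Lemma 7

We work with real-analytic germs at $\theta^*$, splitting complex functions into real and imaginary parts. By controllability, pulling back from $\mathcal V$ preserves submanifolds and independence of differentials. For an ideal $J$, let $\|J\|$ be the norm of a finite generating tuple. Different tuples give comparable functions.

### 1. Adapted coordinates

The functions $\zeta_0,\dots,\zeta_j$ are linear in $V$. They vanish exactly when $V$ sends the $\pm1$ eigenspaces of $R|_{E_j}$ into $\mathcal H_\pm$. A tangent vector to $\mathcal V$ satisfying the same equations is tangent to $\mathcal M_j$. Hence these functions generate the ideal $I_j$ of $\mathcal M_j$.

Put $J_j=I_j+(\varepsilon_1,\dots,\varepsilon_N)$. By Eqs. (1) and (2),
$$\mathcal E=\tfrac12|\varepsilon|^2+|\zeta_0|^2\asymp\|J_0\|^2.$$

Call coordinates *adapted* if, for each $j$, the entries of $b_{\le j}=(b_0,\dots,b_j)$ lie in $J_j$ and their differentials span $\{d\phi(\theta^*):\phi\in J_j\}$. Such coordinates exist because the ideals increase. We claim that in any adapted coordinates $J_k=(b_{\le k})$, and for $j<k$,
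$$J_j=(b_{\le j},\ q_w:w\text{ a normal of }F_j),\qquad J_{j+1}=(b_{\le j},\zeta_{j+1}).\tag{B1}$$

Among the vectors vanishing on $S_j$, choose a basis of a complement to the span of the normals of $F_j$. Let $a$ consist of the corresponding functions $w\cdot\varepsilon$, together with independent defining functions of $\mathcal M_j$. The differentials of $a$ are independent, by Lemma 6 for $j<k$ and by regularity for $j=k$.

By Eq. (2), $J_j$ is generated by $a$ and the $q_w$, with no $q_w$ when $j=k$. The $q_w$ have zero differential. So when $b_{\le j}$ is expressed in these generators, the coefficient matrix of $a$ is invertible, and $b_{\le j}$ can replace $a$. The second identity in Eq. (B1) follows because $J_{j+1}=J_j+(\zeta_{j+1})$ and each $\zeta_w$ is linear in $\zeta_{j+1}$.

Since $q_w\lesssim|\zeta_{j+1}|^2$, with equality for $w=\omega^{j+1}$, Eq. (B1) gives
$$\|J_j\|\asymp|b_{\le j}|+\|J_{j+1}\|^2.$$
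Descending induction from $\|J_k\|\asymp|b_{\le k}|$ proves Eq. (3).

Let $k\ge1$. If $b_k$ were empty, then $J_{k-1}=J_k$. Apply Lemma 5 to an eigenvector $v\in E_k\ominus E_{k-1}$ of $H_k(\omega^k)$, with $s=-o$. The resulting curve stays in $\mathcal M_{k-1}$ and has $\varepsilon=O(u^2)$, while $|\zeta_k|\asymp|u|$. Thus $\|J_{k-1}\|=O(u^2)$ and $\|J_k\|\gtrsim|u|$ along it, a contradiction.

### 2. Separation of the blocks

Fix $j\le k-1$ and adapted coordinates. Suppose that $h_j=|G|^2$, where $G$ is a tuple of functions of $(b_j,\dots,b_k,\sigma)$ generating the restriction of $J_j$ to $\{b_{<j}=0\}$. This holds for $h_0=\mathcal E$.

Since $b_j$ lies in the ideal $(G)$, the matrix $\partial_{b_j}G$ is injective at the origin. The analytic Morse lemma with parameters then replaces $b_j$ by a block $\tilde b_j$ such that
$$h_j=|\tilde b_j|^2+g_j(b_{j+1},\dots,b_k,\sigma).$$
Differentiation gives $(\partial_{b_j}\tilde b_j)^{T}\tilde b_j=(\partial_{b_j}G)^{T}G$. Hence $\tilde b_j\in J_j$, and the new coordinates are again adapted. We drop the tilde. For $j=0$, this proves Eq. (4).

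Now restrict to $\{b_{\le j}=0\}$. There $g_j=|G|^2$, and by Eq. (B1), $G$ generates the ideal of the $q_w$ while $\zeta_{j+1}$ generates $J_{j+1}$. For $j=k-1$, this yields $g_{k-1}\asymp|\zeta_k|^4\asymp|b_k|^4$.

For $j\le k-2$ and simple $y$, the ideal of the $q_w$ has the single generator $q=|\zeta_{j+1}|^2$. It is not identically zero, because $\|J_{j+1}\|>0$ wherever $b_k\ne0$. Thus $G=qG'$ for an analytic tuple $G'$, and $G'(0)\ne0$ because $q\in(G)$. Therefore $g_j=h_{j+1}^2$, where
$$h_{j+1}=\big|\,|G'|^{1/2}\zeta_{j+1}\big|^2.$$
This function satisfies the induction hypothesis at stage $j+1$. Iteration gives Eq. (5). ∎

## Appendix C: Proof of Lemma 8

For $\kappa>0$, let $Z_\kappa$ be the Borel set of points whose trajectories stay in the neighborhood, converge to $\{b=0\}$, and satisfy $\int_0^\infty(\mu+|\dot x|)\,dt\le\kappa$.

Suppose that $x(0)$ and $x'(0)=x(0)+s\tau$ both lie in $Z_\kappa$, with $s\ne0$. Put $\xi=(x'-x)/s$ and $\chi=\xi-\tau$, and let $Q$ be the average of $\nabla^2\mathcal E$ over $[x,x']$. Then
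$$\dot\xi=-\Gamma(x)Q\xi+O(|\dot x'|\,|\xi|).$$
Let $\bar\mu=\mu(x)+\mu(x')$. For a suitable constant $C'$, the matrix $Q'=Q+C'\bar\mu$ is positive semidefinite. Completing the square gives
$$-2\langle\chi,Q'(\chi+\tau)\rangle\le\tfrac12\langle\tau,Q'\tau\rangle\lesssim\bar\mu.$$
Hence $\Phi=\langle\chi,\Gamma(x)^{-1}\chi\rangle$ satisfies
$$\dot\Phi\lesssim(\bar\mu+|\dot x|+|\dot x'|)(1+\Phi),\qquad\Phi(0)=0.$$

For small $\kappa$, Grönwall's inequality gives $|\chi|\le1/2$ at all times. The $b_k$ component of $\xi$ then has norm at least $1/2$ forever. This is impossible, since both trajectories converge to $\{b=0\}$.

So $Z_\kappa$ meets each line parallel to $\tau$ at most once, and is null by Fubini's theorem. A trajectory starting near $\theta^*$ has finite length. If also $\int\mu\,dt<\infty$, it lies in $Z_\kappa$ at some integer time. Since the flow maps are diffeomorphisms, such initial points form a null set. ∎
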